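\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{EFX Inapproximability for Chores:\\ Fewer Agents, More Removals, and Unallocated Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on approximate envy-freeness up to any item (EFX) for chores. Christoforidis gave an instance with $255$ agents, $764$ chores and binary XOS costs that has no $\alpha$-EFX allocation for any $\alpha<2$. We strengthen this theorem in two ways. First, it holds with $n$ agents and $3n-1$ chores for every $n\ge34$. Second, the factor $2$ persists for envy-freeness up to any $k$ chores (EF$k$X) and for partial allocations. For fixed $\varepsilon>0$ and $k\le(1-\varepsilon)\ln n$, there are binary XOS instances in which every $\alpha$-EF$k$X partial allocation with $\alpha<2$ leaves at least $n-o(n)$ chores unallocated. For binary subadditive costs, the same holds for $k\le n^{2/5-\varepsilon}$. In both classes the factor $2$ is optimal, and the number of unallocated chores is optimal up to lower-order terms.

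We also raise the lower bound for three agents with subadditive costs from $2^{1/3}$ to $\sqrt2$, using $68$ chores, and we prove a lower bound of $4/3$ for submodular costs and sufficiently many agents. All the lower-bound constructions are probabilistic.
\end{abstract}

\section{Introduction}

When indivisible chores are divided among agents, some envy is usually unavoidable. Envy-freeness up to any item (EFX) asks that this envy be small: an agent should stop envying the others once she drops a single chore, no matter which one. An $\alpha$-EFX allocation meets the same requirement up to a factor $\alpha\ge1$.

Exact EFX allocations of chores can fail to exist, both for general monotone costs \cite{CS24} and for additive costs \cite{HT26}. It is therefore natural to ask which factors can be guaranteed. To our knowledge, the largest lower bound for complement-free costs is due to Christoforidis \cite{Chr26}, who ruled out every $\alpha<2$ for binary XOS costs. That instance combines the cost functions of Lin, Liu, Tao and Zhou \cite{LLTZ26} with Sidon sets and a Reed--Solomon code. It has $255$ agents, one for each coordinate of the code, and $764$ chores.

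This result leaves two questions. The first is how many agents are needed. The second is whether the obstruction disappears under the other standard relaxations of EFX. One may let an envious agent drop any $k$ chores, which gives EF$k$X, or one may leave some chores unallocated. The instance of \cite{Chr26} gives no lower bound even for $k=2$: a partition of its chores into $254$ triples and one pair is exactly EF2X.

We make progress on the first question and answer the second in the negative. The factor $2$ is unavoidable for every number of agents from $34$ on. For many agents, it remains unavoidable when both relaxations are granted together, with $k$ growing with $n$ and almost $n$ chores left unallocated.

\subsection{Our Contributions}

Our main results strengthen Theorem~1 of \cite{Chr26}. Theorem~\ref{thm:few} keeps its class of cost functions and its conclusion, but needs only $34$ agents and $101$ chores, and it applies to every larger number of agents. Theorem~\ref{thm:robust} shows that $\alpha$-EF$k$X with $\alpha<2$ can force $n-O_k(\log n)$ chores to remain unallocated. The bound is still $n-o(n)$ for $k\le(1-\varepsilon)\ln n$ with binary XOS costs, and for $k\le n^{2/5-\varepsilon}$ with binary subadditive costs. In contrast, with binary marginals, leaving out at most $n-1$ chores always permits exact envy-freeness \cite[Theorem~5.1]{TWYZ25}.

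The proofs follow the plan of \cite{Chr26}, which reduces non-existence to an expansion property of chore labels. We sharpen this reduction, extend it from pairs to larger bundles, and replace the algebraic labels by random ones. Our instances are therefore not explicit. We do not raise the factor above $2$. This is impossible for binary subadditive costs (Proposition~\ref{prop:upper}), and we do not settle whether it is possible for general XOS or subadditive costs.

Related ideas give two further bounds. For three agents with subadditive costs, Theorem~\ref{thm:three} rules out every $\alpha<\sqrt2$. The previous bound was $2^{1/3}$ \cite{Chr26}, obtained with six chores where we use $68$. For submodular costs and sufficiently many agents, Theorem~\ref{thm:submodular} rules out every $\alpha<4/3$. The earlier bounds we know for this class are $20/19$ for three agents \cite{Chr26}, and a constant between $1.10$ and $1.11$ for four additive agents \cite{QFLLC26}.

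\subsection{Related Work}

\paragraph{EFX for goods.}
The notion goes back to \cite{CKMPSW19}. Subadditive valuations always admit $1/2$-EFX allocations \cite{PR20}, and monotone valuations admit exact EFX with fewer than $n$ unallocated goods \cite{CKMS21}. The relaxation EF$k$X was introduced in \cite{ARS22}, and its approximate version is studied in \cite{FKW26}. Counterexamples to EFX, with constant gaps for submodular and subadditive valuations, appear in \cite{AMM26,MS26}.

\paragraph{EFX for chores.}
For general monotone costs no finite factor can be guaranteed \cite{CS24}. The factor $2$ is achievable for additive costs \cite{GM26}, and for three agents with subadditive costs \cite{AADM24}. For binary marginals, Tao, Wu, Yu and Zhou \cite{TWYZ25} obtained exact EFX for cancelable costs, $2$-EFX for submodular costs, and the envy-free partial allocations mentioned above. Exact EFX fails for binary XOS and binary supermodular costs \cite{LLTZ26}.

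\section{Preliminaries}

There is a set $N=[n]$ of agents and a set $M$ of $m$ chores. A \emph{partial allocation} $X=(X_1,\dots,X_n)$ consists of pairwise disjoint, possibly empty, subsets of $M$. It is an \emph{allocation} if these bundles cover $M$. Every cost function $c_i:2^M\to\mathbb R_{\ge0}$ is monotone and has $c_i(\emptyset)=0$.

For $\alpha\ge1$ and an integer $k\ge1$, a partial allocation is \emph{$\alpha$-EF$k$X} if
\[
c_i(X_i\setminus K)\le\alpha\,c_i(X_j)\qquad\text{for all $i,j\in N$ and all $K\subseteq X_i$ with $|K|=k$.}
\]
The case $k=1$ is $\alpha$-EFX. By monotonicity, the requirement becomes weaker as $k$ grows.

A cost function $c$ is \emph{subadditive} if $c(A\cup B)\le c(A)+c(B)$ for all $A,B$, and \emph{submodular} if $c(A\cup B)+c(A\cap B)\le c(A)+c(B)$ for all $A,B$. It is \emph{XOS} if it is a maximum of finitely many nonnegative additive functions. Submodular costs are XOS, and XOS costs are subadditive. We call $c$ \emph{binary} if adding one chore to a bundle always raises its cost by $0$ or $1$.

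\paragraph{Probabilistic tools.}
The letter $e$ always denotes the base of the natural logarithm. For positive integers $a\ge b$ we use the standard estimates
\[
a!\ge(a/e)^a,\qquad \binom ab\le(ea/b)^b,\qquad \binom{2a}{a}\ge\frac{4^a}{2\sqrt a}.
\]
We also use two standard facts; see \cite{AS16}. The Chernoff bound says that a binomial random variable $Z$ with mean $\mu$ satisfies $\Pr[Z\le\mu/2]\le e^{-\mu/8}$. The local lemma concerns finitely many events, each of probability at most $\rho$ and each mutually independent of all but at most $b$ of the others. It says that if $e\rho(b+1)\le1$, then with positive probability none of them occurs.

\section{Main Impossibility Results}

\begin{theorem}\label{thm:few}
For every $n\ge34$ there is an instance with $n$ agents and $3n-1$ chores that has no $\alpha$-EFX allocation for any $1\le\alpha<2$. Each of its cost functions is the maximum of two additive functions with coefficients in $\{0,1\}$.
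\end{theorem}

\begin{theorem}\label{thm:robust}
Let $n\ge2$ and $k\ge1$ be integers.
\begin{enumerate}
\item[(a)] There is an instance with $n$ agents, $(k+2)n-1$ chores and binary XOS costs in which every $\alpha$-EF$k$X partial allocation with $1\le\alpha<2$ leaves at least
\[
n-1-2k(k+1)(k+3)\,e^{k+1}\ln\bigl((k+2)n\bigr)
\]
chores unallocated.
\item[(b)] There is an instance with $n$ agents, $(2k+1)n-1$ chores and binary subadditive costs in which every $\alpha$-EF$k$X partial allocation with $1\le\alpha<2$ leaves at least
\[
n-1-32\,k^{5/2}\ln\bigl((2k+1)n\bigr)
\]
chores unallocated.
\end{enumerate}
\end{theorem}

Fix $\varepsilon>0$. The bound in (a) is $n-o(n)$ for $k\le(1-\varepsilon)\ln n$, and the bound in (b) is $n-o(n)$ for $k\le n^{2/5-\varepsilon}$. In these ranges, and for large $n$, the instances in particular have no $\alpha$-EF$k$X allocation with $\alpha<2$.

Both theorems use one family of instances, with integer parameters $t\ge2$ and $r\ge1$. Put
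\[
s=tr,\qquad k=(t-1)r,\qquad m=(s+1)n-1.
\]
Each chore $g$ has a label $v_g\in[t]^n$, and we call $v_g(i)$ the \emph{color} of $g$ for agent $i$. Define
\begin{equation}\label{eq:cost}
c_i(S)=\left\lceil\frac1r\,\max_{a\in[t]}\bigl|\{g\in S:v_g(i)=a\}\bigr|\right\rceil .
\end{equation}
The inner maximum is a binary XOS function, and $y\mapsto\lceil y/r\rceil$ is nondecreasing and subadditive. Hence $c_i$ is binary and subadditive, and it is XOS when $r=1$. For $t=2$ and $r=1$ these are the cost functions of \cite{LLTZ26,Chr26}.

A bundle $S$ is \emph{cheap} for agent $i$ if $c_i(S)\le1$, that is, if none of her colors occurs in $S$ more than $r$ times. Let $\Gamma(S)$ be the set of agents for whom $S$ is cheap.

\paragraph{Proof overview.}
Call a bundle \emph{small} if it has at most $s$ chores, and \emph{large} otherwise. There are too few chores for all bundles to be large. A large bundle contains $r+1$ chores of one color, so its owner can still have cost at least $2$ after dropping $k$ chores. If $\alpha<2$, no other bundle may then be cheap for her. So if there are $p$ small bundles, only their $p$ owners may find any of them cheap. For random labels this cannot happen unless almost all bundles are small. The few large bundles have bounded size, so most of the $n-1$ chores in excess of $sn$ cannot be placed.

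\subsection{The main combinatorial tool}

We say that the labels are \emph{$p$-expanding} if all pairwise disjoint small bundles $S_1,\dots,S_p$ satisfy
\[
|\Gamma(S_1)\cup\dots\cup\Gamma(S_p)|>p.
\]
For $t=2$ and $r=1$, the set $\Gamma(\{g,h\})$ consists of the coordinates where $v_g$ and $v_h$ differ. This definition therefore extends the pair expansion property of \cite{Chr26}. The next two lemmas are proved in Section~\ref{sec:labels}.

\begin{lemma}[Pair expansion]\label{lem:pairs}
Let $t=2$, $r=1$ and $n\ge34$. With probability greater than $2/3$, independent uniformly random labels are $p$-expanding for all integers $1\le p\le(3n+1)/4$.
\end{lemma}

\begin{lemma}[Bundle expansion]\label{lem:bundles}
Let $t\ge2$, $r\ge1$ and $n\ge2$, and put
\[
q=\frac{s!}{(r!)^t\,t^s},\qquad \Delta=\frac{(s+2)\ln(m+1)}{q}.
\]
There are labels that are $p$-expanding for all integers $1\le p\le n-\Delta$.
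\end{lemma}

The following proposition links expansion to fairness.

\begin{proposition}\label{prop:reduction}
Fix any labels and the costs \eqref{eq:cost}. Let $X$ be an $\alpha$-EF$k$X partial allocation with $\alpha<2$. Suppose that $X$ has $p$ small bundles and leaves $u$ chores unallocated. Then $p\ge1$, the labels are not $p$-expanding, and
\begin{equation}\label{eq:count}
u\ge n-1-2(t-1)s\,(n-p).
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ be the set of agents with small bundles. Since $m<(s+1)n$, we have $p=|P|\ge1$.

\textbf{A bundle of many chores stays costly after some removal.} We claim that, for every integer $a\ge1$,
\begin{equation}\label{eq:pigeon}
|X_i|>as\quad\Longrightarrow\quad c_i(X_i\setminus K)\ge a+1\ \text{ for some $K\subseteq X_i$ with $|K|=k$.}
\end{equation}
Indeed, $X_i$ has more than $t\cdot ar$ chores, so it contains a set $W$ of $ar+1$ chores of the same color for $i$. At least $as-ar=ak\ge k$ chores of $X_i$ lie outside $W$. Choose $K$ among them. Then $c_i(X_i\setminus K)\ge c_i(W)=a+1$.

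\textbf{The small bundles do not expand.} Let $i\notin P$ and $j\in P$. By \eqref{eq:pigeon} with $a=1$, we have $2\le\alpha\,c_i(X_j)$, so $c_i(X_j)>1$. Thus $\Gamma(X_j)\subseteq P$ for every $j\in P$. These $p$ bundles are pairwise disjoint, so the labels are not $p$-expanding.

\textbf{No bundle has more than $(2t-1)s$ chores.} Fix $j\in P$. Every agent $i$ has $c_i(X_j)\le s/r=t$. If $|X_i|>(2t-1)s$, then \eqref{eq:pigeon} gives $2t\le\alpha\,c_i(X_j)\le\alpha t$, which contradicts $\alpha<2$.

Hence the number of allocated chores is at most
\[
ps+(n-p)(2t-1)s=sn+2(t-1)s\,(n-p).
\]
Subtracting this from $m=sn+n-1$ gives \eqref{eq:count}.
\end{proof}

\subsection{Constructing the labels}\label{sec:labels}

Throughout this subsection, the entries $v_g(i)$ are independent and uniform in $[t]$. If the labels are not $p$-expanding, where $p\le n$, then there is a \emph{witness}. It consists of $p$ pairwise disjoint small bundles and a set $D$ of $n-p$ agents, such that none of these bundles is cheap for any agent of $D$.

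\begin{proof}[Proof of Lemma~\ref{lem:bundles}]
A bundle of $s$ chores is cheap for a given agent exactly when each color occurs $r$ times, which has probability $q$. Subsets of cheap bundles are cheap, so every small bundle is cheap for her with probability at least $q$.

Fix $p$ with $1\le p\le n-\Delta$. There are at most $n^p$ choices for $D$ and at most $(m+1)^{sp}$ choices for the bundles, so there are at most $(m+1)^{(s+1)p}$ candidates for a witness. For one candidate, the $p(n-p)$ events that a given bundle is cheap for a given agent of $D$ depend on disjoint sets of entries. The candidate is therefore a witness with probability at most
\[
(1-q)^{p(n-p)}\le e^{-qp\Delta}=(m+1)^{-(s+2)p}.
\]
The probability that a witness exists for some such $p$ is at most $\sum_{p\ge1}(m+1)^{-p}=1/m<1$.
\end{proof}

\paragraph{Counting disjoint collisions.}
To reach $34$ agents we need a finer estimate when $D$ is as small as possible. If balls are thrown into bins, let $\nu$ be the largest number of disjoint pairs of balls such that the two balls of each pair share a bin.

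\begin{lemma}[Collision bound]\label{lem:collisions}
Throw $m$ balls independently and uniformly into $Q\ge m$ bins. For an integer $0\le j\le m/2$, put $w=m-2j$ and
\[
A_j=\frac{m!}{w!\,j!\,(2Q)^j},\qquad \varphi_j=\frac{w(w-1)}{2Q}+\frac{2wj}{3Q}.
\]
Then $\Pr[\nu=j]\le A_je^{-\varphi_j}$.
\end{lemma}

\begin{proof}
We have $\nu=j$ exactly when $w$ bins receive an odd number of balls. By the multinomial formula,
\[
\Pr[\nu=j]=\binom Qw\frac{m!}{Q^m}\,[x^m]\,(\sinh x)^w(\cosh x)^{Q-w},
\]
where $[x^m]$ extracts the coefficient of $x^m$. Since $(2a+1)!\ge6^aa!$ and $(2a)!\ge2^aa!$, the series $\sinh x$ and $\cosh x$ are bounded coefficientwise by $xe^{x^2/6}$ and $e^{x^2/2}$. All coefficients are nonnegative, so the coefficient above is at most $(Q/2-w/3)^j/j!$. Using $m=w+2j$, we get
\[
\Pr[\nu=j]\le A_j\Bigl(1-\frac{2w}{3Q}\Bigr)^{j}\prod_{a=0}^{w-1}\Bigl(1-\frac aQ\Bigr)\le A_je^{-\varphi_j}.\qedhere
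\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Here $m=3n-1$. Write $d=n-p$, so that $d\ge(n-1)/4$ and hence $d\ge9$. Bundles with at most one chore are cheap for everyone. A witness therefore consists of a set $D$ of $d$ coordinates and $p$ disjoint pairs of chores, where the two labels of each pair agree on $D$. Let $\pi_d$ be the probability that such a witness exists.

The number of sets of $p$ disjoint pairs is $m(m-1)\cdots(m-2p+1)/(2^pp!)$. By the AM--GM inequality, the numerator is at most $(3n-p)^{2p}$. Each pair agrees on $D$ with probability $2^{-d}$, independently of the other pairs. Hence
\begin{equation}\label{eq:first}
\pi_d\le\binom np\left(\frac{e\,(3n-p)^2}{p\,2^{d+1}}\right)^{p}.
\end{equation}

\textbf{The range $d\ge11$.} Here $p\le p^*:=\min\{n-11,(3n+1)/4\}$. By \eqref{eq:first}, $\pi_d\le\beta(p)^p$, where
\[
\beta(p)=e^2n\,(3n/p-1)^2\,2^{p-n-1}.
\]
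As a function of a real variable $p\in[1,n]$, $\ln\beta$ has second derivative $2/p^2-2/(3n-p)^2>0$. So on each subinterval, $\beta$ is largest at an endpoint. We have
\[
\beta(1)\le9e^2n^32^{-n}<\tfrac1{40},\qquad \beta(n/2)=25e^2n\,2^{-n/2-1}<\tfrac1{40},
\]
because both expressions are below $1/40$ at $n=34$ and decrease afterwards.

Next we check that $\beta(p^*)<3/4$. If $34\le n\le45$, then $y:=p^*=n-11$ lies in $[23,34]$, and
\[
\beta(p^*)=\frac{e^2}{4096}\Bigl(4y+176+\frac{2541}{y}+\frac{11979}{y^2}\Bigr).
\]
The expression in parentheses is convex and is below $402$ at $y=23$ and $y=34$. So $\beta(p^*)<0.73$. If $n\ge45$, then $p^*=(3n+1)/4$ and $\beta(p^*)\le9e^2n\,2^{-(n+3)/4}$. This is below $0.74$ at $n=45$ and decreases afterwards.

Thus $\beta(p)<1/40$ for $1\le p\le n/2$, and $\beta(p)<3/4$ for $n/2<p\le p^*$. Integers in the latter range are at least $18$. The total contribution of $d\ge11$ is therefore at most
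\[
\sum_{p\ge1}40^{-p}+\sum_{p\ge18}(3/4)^p<0.05.
\]

\textbf{The case $d=10$.} This occurs only for $n\le41$, so $24\le p\le31$. On this range, $(3n-p)^2/p=4p+120+900/p<273.1$. Since $273.1\,e/2^{11}<0.363$, inequality \eqref{eq:first} gives
\[
\pi_{10}\le\binom{41}{10}\,0.363^{24}<0.04.
\]

\textbf{The case $d=9$.} This occurs only for $n\le37$, so $m\le110$. For a fixed $D$, the restrictions of the labels to $D$ are $m$ independent uniform balls in $Q=512$ bins. A witness with this $D$ exists exactly when $\nu\ge p$. We apply Lemma~\ref{lem:collisions}.

For $p\le j\le m/2-1$ we have $j\ge25$ and $w=m-2j\le n+17\le54$. Also $\varphi_j-\varphi_{j+1}=(4w+4j-5)/(3Q)\le4m/(3Q)<0.3$. Therefore
\[
\frac{A_{j+1}e^{-\varphi_{j+1}}}{A_je^{-\varphi_j}}
=\frac{w(w-1)}{2Q(j+1)}\,e^{\varphi_j-\varphi_{j+1}}
\le\frac{54\cdot53}{1024\cdot26}\,e^{0.3}<\frac16 .
\]
Summing over $j\ge p$ and over $D$ gives $\pi_9\le\frac65\binom n9A_pe^{-\varphi_p}$. The table lists the four cases. Its last four columns are upper bounds.
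\[
\begin{array}{cccc|cccc}
\toprule
n&m&p&m-2p&\ln\binom n9&\ln A_p&-\varphi_p&\text{sum}\\
\midrule
34&101&25&51&17.78&-15.34&-4.15&-1.71\\
35&104&26&52&18.08&-15.58&-4.35&-1.85\\
36&107&27&53&18.37&-15.78&-4.55&-1.96\\
37&110&28&54&18.64&-15.96&-4.76&-2.08\\
\bottomrule
\end{array}
\]
In every case $\pi_9\le\frac65e^{-1.71}<0.22$.

Altogether, a witness exists with probability less than $0.05+0.04+0.22<1/3$.
\end{proof}

We can now prove both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take $t=2$ and $r=1$, so that $s=2$ and $k=1$, and fix labels with the property in Lemma~\ref{lem:pairs}. Suppose that an $\alpha$-EFX allocation with $\alpha<2$ exists. Apply Proposition~\ref{prop:reduction} with $u=0$. It yields $p\ge1$ such that $n-1\le4(n-p)$ and the labels are not $p$-expanding. The inequality says that $p\le(3n+1)/4$, which contradicts the choice of the labels.
\end{proof}

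\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Fix labels as in Lemma~\ref{lem:bundles}, and consider an $\alpha$-EF$k$X partial allocation with $\alpha<2$ and $p$ small bundles. By Proposition~\ref{prop:reduction}, $p\ge1$ and the labels are not $p$-expanding. Hence $n-p<\Delta$, and \eqref{eq:count} gives
\[
u\ge n-1-\frac{2(t-1)s(s+2)}{q}\ln\bigl((s+1)n\bigr).
\]
For (a), take $t=k+1$ and $r=1$. The costs are binary XOS, $s=k+1$, and $q=s!/s^s\ge e^{-(k+1)}$. This gives the stated bound.

For (b), take $t=2$ and $r=k$. Then $s=2k$ and $q=\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$. The coefficient of the logarithm is at most $16k^{3/2}(k+1)\le32k^{5/2}$.
\end{proof}

\subsection{Optimality of the factor}

The factor $2$ cannot be increased for the classes in Theorems~\ref{thm:few} and~\ref{thm:robust}. For binary submodular costs, the matching upper bound is due to \cite{TWYZ25}. We include a short proof that only subadditivity is needed. It combines their merging step with the top-trading cycles of \cite{BSV21}.

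\begin{proposition}\label{prop:upper}
If every $c_i$ is subadditive and $c_i(\{g\})\in\{0,1\}$ for all $i$ and $g$, then a $2$-EFX allocation exists.
\end{proposition}

\begin{proof}
Every bundle costs $0$ or at least $1$. Let $U$ be the set of chores that cost $1$ to every agent.

Suppose first that $|U|\ge n$, and give each agent one chore of $U$. We add the other chores one at a time, keeping $c_i(X_i)\le2c_i(X_j)$ for all $i,j$. Let every agent point to the owner of one of her cheapest bundles. This graph has a cycle, possibly a loop. Give each agent on the cycle the bundle she points to, which preserves the invariant. Then give the next chore $g$ to an agent $i$ on the cycle. Every bundle meets $U$, so for $j\ne i$,
\[
c_i(X_i\cup\{g\})\le c_i(X_j)+1\le2c_i(X_j).
\]
The other agents' inequalities are preserved by monotonicity.

Suppose now that $|U|<n$. Give each chore outside $U$ to an agent for whom it costs $0$. We add the chores of $U$ one at a time, keeping every agent $i$ in one of three states:
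\begin{enumerate}
\item[(i)] $c_i(X_i)=0$;
\item[(ii)] $X_i$ is a single chore of $U$;
\item[(iii)] $X_i$ meets $U$, and $c_i(X_i)\le1\le c_i(X_j)$ for all $j\ne i$.
\end{enumerate}
Initially all agents are in state (i). Let $g\in U$ be the next chore. Since $|U|<n$, some agent $i$ is in state (i). If $c_i(X_j)\ge1$ for all $j\ne i$, give her $g$, which puts her in state (iii). Otherwise $c_i(X_j)=0$ for some $j\ne i$. Then $i$ takes $X_i\cup X_j$ and stays in state (i), while $j$ takes $\{g\}$ and enters state (ii). In both cases, every bundle that changes either grows or becomes $\{g\}$, so all other agents keep their states. Each state implies the EFX condition for its agent.
\end{proof}

\section{Three Agents}

The instances above need many agents partly because a small bundle is costly for many of them. With general subadditive costs we can arrange that a small bundle is costly for at most one of three agents. Each agent will still find a costly part in every bundle with one more chore. We use a coloring in which every large set sees all colors, a classical application of the local lemma \cite{EL75}. As in \cite{MS26,Chr26}, subadditivity comes from keeping the costs of nonempty bundles within a factor $2$.

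\begin{lemma}\label{lem:coloring}
For every $n\ge3$ there is an integer $s\ge1$ with the following property. If $|M|=(s+1)n-1$, then the $s$-subsets of $M$ can be colored with three colors so that every $(s+1)$-subset contains $s$-subsets of all three colors. For $n=3$ one can take $s=22$.
\end{lemma}

\begin{proof}
Color the $s$-subsets independently and uniformly. A given $(s+1)$-set misses a color with probability at most $\rho=3(2/3)^{s+1}$. It shares an $s$-subset with $b=(s+1)(m-s-1)$ other $(s+1)$-sets, and its event is mutually independent of those of all remaining sets. For fixed $n$, the quantity $e\rho(b+1)$ tends to $0$ as $s\to\infty$, so the local lemma applies for large $s$. For $n=3$ and $s=22$ we have $m=68$, $b=1035$ and $e\rho(b+1)<0.76$.
\end{proof}

\begin{theorem}\label{thm:three}
For every $n\ge3$ there is an instance with $n$ agents and monotone subadditive costs that has no $\alpha$-EFX allocation for any $1\le\alpha<\sqrt2$. For $n=3$ there is such an instance with $68$ chores.
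\end{theorem}

\begin{proof}
Take $s$, $M$ and the coloring from Lemma~\ref{lem:coloring}. Give each agent a color, using all three colors. Set $c_i(\emptyset)=0$, and for $S\ne\emptyset$ set
\[
c_i(S)=\begin{cases}
2,&|S|\ge s+1,\\
\sqrt2,&|S|=s\text{ and $S$ has the color of $i$},\\
1,&\text{otherwise.}
\end{cases}
\]
This function is monotone. It is subadditive because every nonempty bundle costs between $1$ and $2$.

Let $X$ be an allocation and let $\alpha<\sqrt2$. Some bundle $X_j$ has at most $s$ chores, so it costs at most $\sqrt2$ to everyone. If an agent has at least $s+2$ chores, then her cost after dropping one is $2>\alpha\sqrt2$, and $\alpha$-EFX fails.

Otherwise, since $m=(s+1)n-1$, the bundle $X_j$ has exactly $s$ chores and every other bundle has $s+1$. The agents other than $j$ have at least two colors among them. Choose $i\ne j$ whose color differs from that of $X_j$, so that $c_i(X_j)=1$. By Lemma~\ref{lem:coloring}, some $X_i\setminus\{g\}$ with $g\in X_i$ has the color of $i$. Its cost is $\sqrt2>\alpha\,c_i(X_j)$, and $\alpha$-EFX fails again.
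\end{proof}

\section{Submodular Cost Functions}

We return to instances with $3n-1$ chores. In Theorem~\ref{thm:few}, the cheap pairs of an agent form a complete bipartite graph. To obtain submodular costs, we use a graph without short cycles and give its edges a smaller discount. The cost of a bundle is obtained by minimizing a count of vertices minus edges over its supersets. This device is familiar from Hrushovski's predimension construction \cite{Hru93}.

Let $G$ be a graph on $M$ with no cycle of length at most $8$. For $T\subseteq M$, let $E(T)$ be the set of edges inside $T$, and put $\delta(T)=2|T|-|E(T)|$. Define
\[
c_G(S)=\min\Bigl(\{6\}\cup\{\delta(T):S\subseteq T\subseteq M,\ |T|\le4\}\Bigr).
\]

\begin{lemma}\label{lem:graphcost}
The function $c_G$ is nonnegative, monotone and submodular, with $c_G(\emptyset)=0$. A single chore costs $2$, an edge costs $3$, a pair of nonadjacent chores costs $4$, and every bundle of at least five chores costs $6$.
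\end{lemma}

\begin{proof}
Every set $T$ with $|T|\le8$ induces a forest. So $\delta(T)$ equals $|T|$ plus the number of components of this forest. Nonnegativity and the listed values follow, and monotonicity is immediate from the definition. It also follows that $\delta(T)\ge6$ when $5\le|T|\le8$. Hence
\begin{equation}\label{eq:eight}
c_G(S)\le\delta(T)\qquad\text{whenever $S\subseteq T$ and $|T|\le8$.}
\end{equation}

Let $A,B\subseteq M$. If $c_G(A)=6$, then $c_G(A\cup B)\le c_G(A)$ and $c_G(A\cap B)\le c_G(B)$, which gives the submodular inequality. The case $c_G(B)=6$ is symmetric. Otherwise, choose $A'\supseteq A$ and $B'\supseteq B$ of size at most $4$ that attain the two minima. The function $T\mapsto|E(T)|$ is supermodular, so $\delta$ is submodular. By \eqref{eq:eight},
\[
c_G(A\cup B)+c_G(A\cap B)\le\delta(A'\cup B')+\delta(A'\cap B')\le\delta(A')+\delta(B')=c_G(A)+c_G(B).\qedhere
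\]
\end{proof}

\begin{lemma}\label{lem:graphs}
Let $n$ be sufficiently large and $m=3n-1$. There are graphs $G_1,\dots,G_n$ on $M$, none with a cycle of length at most $8$, with the following property. For every $1\le p\le3n/4$, every set $P$ of $p$ agents, and every collection of $p$ disjoint pairs of chores, one of the pairs is an edge of $G_i$ for some $i\notin P$.
\end{lemma}

\begin{proof}
Let $H_1,\dots,H_n$ be random graphs on $M$, in which all edges appear independently with probability $\theta=160(\ln m)/n$. Obtain $G_i$ from $H_i$ by deleting every edge that lies on a cycle of length at most $8$.

A given pair is deleted from a given $H_i$ with probability at most $\sum_{\ell=3}^8m^{\ell-2}\theta^\ell=O(n^{-2}\ln^8n)$. The graphs are independent. So the probability that some pair is deleted from three or more graphs is at most
\[
m^2n^3\cdot O(n^{-6}\ln^{24}n)=o(1).
\]

Now fix $p$, the set $P$ and the $p$ pairs. Let $Z$ be the total number of occurrences of these pairs as edges in the graphs $H_i$ with $i\notin P$. Then $Z$ is binomial with mean $\mu=p(n-p)\theta\ge40p\ln m$. By the Chernoff bound,
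\[
\Pr[Z\le2p]\le\Pr[Z\le\mu/2]\le m^{-5p}.
\]
For each $p$ there are at most $n^pm^{2p}\le m^{3p}$ choices. So the probability that $Z\le2p$ for some choice is at most $\sum_{p\ge1}m^{-2p}=o(1)$.

For large $n$ there is thus an outcome in which every pair is deleted at most twice and $Z>2p$ for every choice. The deletions remove at most $2p$ of the $Z$ occurrences, so at least one survives.
\end{proof}

\begin{theorem}\label{thm:submodular}
For every sufficiently large $n$ there is an instance with $n$ agents, $3n-1$ chores and monotone submodular costs that has no $\alpha$-EFX allocation for any $1\le\alpha<4/3$.
\end{theorem}

\begin{proof}
Take the graphs of Lemma~\ref{lem:graphs} and let $c_i=c_{G_i}$. Suppose that $X$ is an $\alpha$-EFX allocation with $\alpha<4/3$. Let $P$ be the set of agents with at most two chores, and put $p=|P|$. Since $m<3n$, we have $p\ge1$.

By Lemma~\ref{lem:graphcost}, the bundle of an agent in $P$ costs at most $4$ to everyone. An agent with six or more chores would have cost $6>4\alpha$ after dropping one, so every bundle has at most five chores. Thus $3n-1\le2p+5(n-p)$, which gives $p\le(2n+1)/3\le3n/4$. In particular, $P\ne N$.

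Let $i\notin P$. Since $G_i$ has no triangle, $X_i$ contains two chores that are nonadjacent in $G_i$. After dropping a third chore, agent $i$ has cost at least $4$. Hence $c_i(X_j)\ge4/\alpha>3$ for every $j\in P$, so $X_j$ is a pair and is not an edge of $G_i$. This holds for all $i\notin P$, so the $p$ disjoint pairs $X_j$ with $j\in P$ contradict Lemma~\ref{lem:graphs}.
\end{proof}

\paragraph{AI Disclosure.}
This paper was written by an AI system. Its proofs and numerical estimates have not been machine-checked.

\end{document}
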